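# A Short Proof of Linear Convergence for Variance Reduced Extragradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Chavdarova, Gidel, Fleuret and Lacoste-Julien for stochastic variance reduced extragradient (SVRE). We prove it by expanding one square and applying the triangle inequality, with the same step-sizes and sampling and a better constant in every term of the rate. The printed theorem needs a correction: it omits the initial memory term of its Lyapunov function, and is false without it. We show that the resulting prefactor, of the order of the dataset size, is unavoidable, and that the printed inequality holds after a burn-in.

## 1 Introduction

Many games in machine learning have costs that are averages over $n$ data points. Stochastic methods solve them by looking at a few points per iteration. Variance reduction corrects these samples with stored gradients, so that the noise vanishes at the equilibrium.

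Chavdarova et al. (2019) combined this technique with the extragradient method (Korpelevich, 1976). Their main result, Theorem 2, says that the resulting algorithm, SVRE, converges linearly on strongly monotone games with cocoercive components. Its step-size does not depend on the strong monotonicity constant. Their proof follows the classical extragradient analysis through five lemmas, and ends with a separate error-bound argument.

The classical analysis is designed for games in which extrapolation is essential. Under cocoercivity it is enough to know that the extrapolation is *short*.

Our contributions are the following. (i) We show that the printed bound, which has prefactor 1, fails on a quadratic game (§2.2). (ii) We give a short proof of the Lyapunov contraction with which the original argument ends, at a better rate, and deduce the bound with a prefactor of optimal order (§3.2 and Table 1). (iii) We show that the cocoercivity hypothesis needs care when the two players have different constants (§A). The proof of the convergence theorem is all in §B.2 and uses no outside result.

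| | Monotonicity term | Regularity term | Memory term | Prefactor |
|---|---|---|---|---|
| Chavdarova et al. | $\eta\mu/4$ | $11\eta^2\bar\gamma^2/25$ | $2/(5n)$ | $1$ (false, Thm. 1) |
| Theorem 2 below | $\eta\mu/3$ | $6\eta^2\bar\gamma^2$ | $1/(2n)$ | $1+n/80$ |

*Table 1: Guarantees for SVRE with a common step-size $\eta\le 1/(40\bar\ell)$. The rate is the smaller of the memory term and the sum of the other two terms.*

## 2 Finite-Sum Games and the Noise of a Stale Snapshot

### 2.1 Formulation

Two players $b\in\{\theta,\varphi\}$ control the blocks $\omega^b$ of an unconstrained vector $\omega=(\theta,\varphi)$. Their costs are $\frac1n\sum_i\mathcal L_i^G$ and $\frac1n\sum_i\mathcal L_i^D$. We set
$$F_i=(F_i^\theta,F_i^\varphi):=(\nabla_\theta\mathcal L_i^G,\nabla_\varphi\mathcal L_i^D),\qquad F:=\frac1n\sum_iF_i ,$$
and let $\omega^*$ be an equilibrium, so that $F(\omega^*)=0$.

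For two points $\omega,\omega'$ we write $\Delta\omega=\omega-\omega'$, $\Delta F_i=F_i(\omega)-F_i(\omega')$, and so on. Inequalities involving $\Delta$ are required for all pairs of points. *Strong monotonicity* of $F$ and *regularity* of $F_i$, with constants $\mu_b,\gamma_i^b\ge0$, mean respectively
$$\sum_b\mu_b\|\Delta\omega^b\|^2\le\Delta F^\top\Delta\omega,\qquad \sum_b(\gamma_i^b)^2\|\Delta\omega^b\|^2\le\|\Delta F_i\|^2 .\tag{1}$$
*Cocoercivity*, with constants $\ell_i^b>0$, can be imposed jointly, as in the original proof, or player by player, as the original assumption is worded:
$$\|\Delta F_i\|^2\le\ell_i\,\Delta F_i^\top\Delta\omega,\qquad \ell_i^\theta=\ell_i^\varphi=\ell_i,\tag{J}$$
$$\|\Delta F_i^b\|^2\le\ell_i^b\,(\Delta F_i^b)^\top\Delta\omega^b\qquad\text{for each } b.\tag{P}$$
We cover both, and §A shows that SVRE can diverge under the two other natural readings. The sampling probabilities and averaged constants are
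$$\bar\ell_b:=\frac1n\sum_i\ell_i^b,\qquad \pi_i^b:=\frac{\ell_i^b}{n\bar\ell_b},\qquad \bar\gamma_b^2:=\frac1n\sum_i\frac{(\gamma_i^b)^2}{n\pi_i^b}.$$

SVRE keeps a memory $\alpha_t=(\alpha_{t,1},\dots,\alpha_{t,n})$ with mean $\bar\alpha_t$, initialized by $\alpha_{0,i}=F_i(\omega_0)$. A *sample* $\xi=(i_\theta,i_\varphi)$, with $i_b\sim\pi^b$, gives the unbiased estimate of $F(\omega)$ with blocks
$$d_\xi^b(\omega):=\frac{F^b_{i_b}(\omega)-\alpha^b_{t,i_b}}{n\pi^b_{i_b}}+\bar\alpha_t^b .$$
Given step-sizes $\eta_b>0$, let $\eta v$ be the vector with blocks $\eta_bv^b$. Each iteration draws two fresh independent samples $\xi,\xi'$ and performs
$$\text{Extrapolation: }\ \tilde\omega_t=\omega_t-\eta\, d_\xi(\omega_t),\qquad \text{Update: }\ \omega_{t+1}=\omega_t-\eta\, d_{\xi'}(\tilde\omega_t).\tag{2}$$
A new snapshot is taken after each epoch, and epoch lengths are geometric with parameter $1/n$. Equivalently:

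**(S)** With probability $p=1/n$, independently of everything so far, set $\alpha_{t+1,i}=F_i(\omega_{t+1})$ for all $i$. Otherwise keep the memory.

### 2.2 A Stale Snapshot Breaks the Printed Bound

For $\eta_b\le1/(40\bar\ell_b)$, Chavdarova et al. state that
$$\mathbb E\|\omega_t-\omega^*\|^2\le(1-\rho_0)^t\,\mathbb E\|\omega_0-\omega^*\|^2,\qquad \rho_0:=\min\Big\{\min_b\Big(\frac{\eta_b\mu_b}4+\frac{11\eta_b^2\bar\gamma_b^2}{25}\Big),\frac{2p}5\Big\}.\tag{3}$$
Their argument ends with a contraction of the squared distance *plus a memory term*. That term need not vanish at $t=0$, and no other argument can remove it.

**Theorem 1 (A prefactor of order $n$ is necessary).** *For every even $n\ge400$ there is a zero-sum quadratic game satisfying (1), (J) and (P), with $\ell_i^b=1$, $\mu_b=1/n$ and $\gamma_i^b=0$, and a point $\omega_0\ne\omega^*$, such that SVRE with $\eta_\theta=\eta_\varphi=1/40$ satisfies*
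$$\mathbb E\|\omega_{n/2}-\omega^*\|^2\ge\frac n{204800}\,\|\omega_0-\omega^*\|^2 .$$
*In particular, (3) is false for large $n$.*

*Proof sketch.* We start in a direction of high curvature. The iterate soon leaves the snapshot, which then injects noise into directions of curvature $1/n$. This noise accumulates for a whole epoch. The full proof is in §B.1.

## 3 Linear Convergence from a Short Extrapolation

### 3.1 Memorization Methods

The original proof is written for the *$q$-memorization* rules of Hofmann et al. (2015), which include SAGA (Defazio et al., 2014):

**(M)** Choose a random set $J_t$ that contains each index with probability $p=q/n\in(0,1]$, conditionally on the history before iteration $t$. Set $\alpha_{t+1,i}=F_i(\omega_t)$ for $i\in J_t$, and keep the other entries.

Rule (S) stores values at $\omega_{t+1}$, so it is not an instance of (M). We treat the two together.

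### 3.2 The Convergence Theorem

**Assumption 1.** *The operator $F$ is strongly monotone as in (1), and for every $i$,*
$$\sum_b\frac{(\gamma_i^b)^2}{\ell_i^b}\|\Delta\omega^b\|^2\ \le\ \sum_b\frac{\|\Delta F_i^b\|^2}{\ell_i^b}\ \le\ \Delta F_i^\top\Delta\omega .\tag{4}$$

This follows from (1) together with either (J) or (P). Under (J), divide by $\ell_i$. Under (P), taking $\Delta\omega^b=0$ shows that $F_i^b$ depends only on $\omega^b$. Hence (1) holds block by block, and we divide by $\ell_i^b$ and sum over $b$.

We measure distances by $\|\omega\|_\eta^2:=\sum_b\|\omega^b\|^2/\eta_b$, which is a multiple of the squared Euclidean norm when the step-sizes agree. The error in the memory is
$$h_t^2:=\mathbb E\sum_b\frac{\eta_b}n\sum_i\frac{\|\alpha_{t,i}^b-F_i^b(\omega^*)\|^2}{n\pi_i^b}.$$

**Theorem 2.** *Under Assumption 1, run (2) with rule (S) or (M) and step-sizes $\eta_b\le1/(40\bar\ell_b)$. Let*
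$$m:=\min_b\Big(\frac{\eta_b\mu_b}3+6\eta_b^2\bar\gamma_b^2\Big),\qquad\rho:=\min\Big\{m,\frac p2\Big\}.$$
*Then, for all $t\ge0$,*
$$\mathbb E\|\omega_t-\omega^*\|_\eta^2\le\Big(1+\frac1{80p}\Big)(1-\rho)^t\,\mathbb E\|\omega_0-\omega^*\|_\eta^2 .\tag{5}$$
*Under (M), moreover, $V_t:=\mathbb E\|\omega_t-\omega^*\|_\eta^2+20h_t^2/p$ satisfies $V_{t+1}\le(1-\rho)V_t$.*

The proof is in §B.2. For a common step-size $\eta$, the quantity $\eta V_t$ is exactly the Lyapunov function of Chavdarova et al. Since $\rho\ge\frac54\rho_0$, Theorem 2 contains their contraction. The gain in the rate also absorbs the prefactor.

**Corollary 1.** *In the setting of Theorem 2, let $C:=\kappa\,(1+\frac1{80p})$, where $\kappa=\max_b\eta_b/\min_b\eta_b$ in general and $\kappa=1$ under (1) and (P). Then, for all $t\ge0$,*
$$\mathbb E\|\omega_t-\omega^*\|^2\le C(1-\rho)^t\,\mathbb E\|\omega_0-\omega^*\|^2 .$$
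*If $\rho>0$, the printed inequality (3) holds for every $t\ge5\ln(C)/\rho$.*

Neither factor of $C$ can be dropped (Theorem 1 and Proposition 2). For $\eta_b=1/(40\bar\ell_b)$, the original theorem also displays a rate with the terms $\mu_b/(160\bar\ell_b)+\bar\gamma_b^2/(2000\bar\ell_b^2)$. Ours are $\mu_b/(120\bar\ell_b)+3\bar\gamma_b^2/(800\bar\ell_b^2)$, again larger by a factor of at least $5/4$, so the corollary covers that display too.

### 3.3 Comparison with the Original Proof

Cocoercivity lets an update gain 40 times the mean square of the sampled step, measured relative to its value at $\omega^*$. This gain is large enough that every error can be bounded by its length. Three parts of the original proof (§C.2 there) become unnecessary.

1. *The extragradient inequality* (Lemmas 1 and 3 there). It supplies a negative term $-\|\tilde\omega_t-\omega_t\|^2$, whose coefficient is tracked through the rest of the argument. We never use this term.
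2. *The comparison of the two gradient estimates* (Lemma 4 there). It splits their difference into five terms. We bound each estimate separately.
3. *The error-bound argument for regularity.* The two ends of (4) say that a regular cocoercive operator is strongly monotone, so the $\bar\gamma$ term is a special case of the $\mu$ term.

We keep the Lyapunov function, the one-line recursion for the memory, and the use of Young's inequality to pass from $\tilde\omega_t$ to $\omega_t$.

## 4 Related Work

The memory recursion, the centering of the stored gradients and the form of the Lyapunov function come from Hofmann et al. (2015), who build on SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014). Kovalev et al. (2020) give a one-page analysis of this kind for minimization. Palaniappan and Bach (2016) extended variance reduction to saddle points, using a norm that weights the players.

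The closest argument to ours is that of Beznosikov et al. (2023). Building on the expected cocoercivity of Loizou et al. (2021), they obtain the complexity $O((n+\ell/\mu)\ln(1/\epsilon))$ for variance reduced methods *without* extrapolation. Gorbunov et al. (2022) view stochastic extragradient as a forward step with a biased estimator, in a framework that has no memory term. Neither result covers SVRE. What we add is that the forward-step analysis survives the extrapolation at the price of one more triangle inequality.

Alacaoglu and Malitsky (2022) have a short analysis of a different variance reduced extragradient method, which needs no cocoercivity. It extrapolates with the snapshot gradient, averages the iterate with the snapshot, and takes steps of order $1/(\sqrt nL)$, where $L$ is a Lipschitz constant. For the iteration (2), we know of no earlier proof other than the original one. The regularity condition goes back to Tseng (1995).

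## 5 Discussion

Our proof uses only two properties of the extrapolated point: it is chosen before the second sample, and its distance from $\omega_t$ obeys the first bound in (9) below. Theorem 2 therefore remains true if the extrapolation is shortened or omitted. The guarantee thus reflects cocoercivity and variance reduction. It does not explain the benefit of extrapolation on bilinear games, which are not cocoercive.

## A Players with Different Constants

This section justifies the form of Assumption 1 and the factor $\kappa$. It is not used in the proof of Theorem 2.

The original cocoercivity hypothesis has two other natural readings. One asks each $F_i^b$ to be $\ell_i^b$-cocoercive in $\omega^b$ with the other block fixed. The other, which implies the first, is Definition 3 of Chavdarova et al.:
$$\|\Delta F_i\|^2\le\sum_b\ell_i^b\,(\Delta F_i^b)^\top\Delta\omega^b .\tag{W}$$
When $\ell_i^\theta=\ell_i^\varphi$, this is (J). In general it does not give convergence at any rate.

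**Proposition 1.** *There is a strongly monotone game satisfying (W), with $n=2$, on which SVRE with $\eta_b=1/(40\bar\ell_b)$ diverges geometrically in mean square.*

*Proof.* Take scalar players, $K=30000$, and $F_i(\omega)=B\Lambda_i\omega$, where
$$B=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\Lambda_1=\mathrm{diag}(K,1),\qquad\Lambda_2=\mathrm{diag}(1,K).$$
These fields come from quadratic costs. Since $B^2\preceq B$, (W) holds with $\mathrm{diag}(\ell_i^\theta,\ell_i^\varphi)=\Lambda_i$. The mean $F=\frac{K+1}2B$ is strongly monotone.

For $i\sim\pi^\theta$ we have $\eta_\theta F_i^\theta(\omega)/(n\pi_i^\theta)=(2\theta+X\varphi)/120$, where $X=K$ with probability $1/(K+1)$ and $X=1/K$ otherwise. The other player is symmetric. With snapshot $\omega_0$, the vector $\eta\,d_\xi(\omega)$ therefore has total variance $v\|\omega-\omega_0\|^2$, where
$$v=\frac{\mathrm{Var}X}{120^2}=\frac{K-2+1/K}{120^2}>2 .$$
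Condition on the first epoch lasting at least $T$ iterations, an event of probability $2^{1-T}$ that is independent of the samples. A second moment dominates a variance, so for $t<T$,
$$\mathbb E\|\omega_{t+1}-\omega_0\|^2\ge2\,\mathbb E\|\tilde\omega_t-\omega_0\|^2\ge4\,\mathbb E\|\omega_t-\omega_0\|^2 .$$
Also $\tilde\omega_0-\omega_0=-\eta F(\omega_0)$. Removing the conditioning gives $\mathbb E\|\omega_T-\omega_0\|^2\ge2^T\|\eta F(\omega_0)\|^2$ for $T\ge1$, which diverges whenever $\omega_0\ne0$. ∎

**Proposition 2.** *For every $K\ge1$ there are a strongly monotone game satisfying (J) with $n=1$, admissible step-sizes with $\eta_\theta=K^2\eta_\varphi$, a point $\omega_0\neq\omega^*$ and a time $t$ such that $\|\omega_t-\omega^*\|^2\ge\frac{K^2}4\|\omega_0-\omega^*\|^2$.*

*Proof.* Give both scalar players the cost $\frac12(\theta-K\varphi)^2+\frac\epsilon2\|\omega\|^2$, with $0\le\epsilon\le1$. Then (J) holds with $\ell=K^2+2$. Take $\eta_\theta=K^2\eta_\varphi=1/(40\ell)$ and $\omega_0=(0,1)$.

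For $\epsilon=0$, each iteration preserves $\theta+K\varphi$ and multiplies $\theta-K\varphi$ by $1-2\eta_\theta+4\eta_\theta^2\in(0,1)$. Hence $\omega_t\to(K/2,1/2)$, and $\|\omega_t\|^2>K^2/4$ for some $t$. By continuity this inequality persists for small $\epsilon>0$, where the game is strongly monotone and $\omega^*=0$. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

Let $k=n/2$, $\eta=1/40$, $\theta=(r,z)\in\mathbb R\times\mathbb R^k$ and $\varphi\in\mathbb R$. Index the data by $(j,\sigma)\in\{1,\dots,k\}\times\{\pm1\}$, and set
$$\mathcal L^G_{j,\sigma}=-\mathcal L^D_{j,\sigma}=\tfrac14(r+\sigma z^j)^2-\tfrac12\varphi^2 .$$
Each $F_i$ is a block-diagonal orthogonal projection, so (J) and (P) hold with $\ell_i^b=1$. The mean is $F=\mathrm{diag}(\frac12,\frac1n,\dots,\frac1n,1)$, so (1) holds and $\omega^*=0$. Start from $r=1$, $z=0$, $\varphi=0$.

The first epoch lasts at least $k$ iterations with probability $(1-1/n)^{k-1}\ge1/2$. We condition on this event, which is independent of the samples. By linearity and unbiasedness,
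$$\mathbb E\,\tilde r_t=\Big(1-\frac\eta2\Big)\Big(1-\frac\eta2+\frac{\eta^2}4\Big)^t\le\frac12\qquad(60\le t<k).$$
When the update of $\theta$ draws $(j,\sigma)$, the only coordinate of $z$ that changes is
$$z_{t+1}^j=\Big(z_t^j-\frac\eta2\tilde z_t^j\Big)+\sigma\,\frac\eta2(1-\tilde r_t).$$
Its square, averaged over $\sigma$, is at least $\frac{\eta^2}4(1-\tilde r_t)^2$. Averaging over $j$ and using Jensen's inequality, we get
$$\mathbb E\|z_{t+1}\|^2\ge\Big(1-\frac1k\Big)\mathbb E\|z_t\|^2+\frac{\eta^2}{16}\qquad(60\le t<k).$$
Since $k\ge200$, it follows that
$$\mathbb E\|z_k\|^2\ge\frac{k\eta^2}{16}\Big(1-\big(1-\tfrac1k\big)^{k-60}\Big)\ge\frac{k\eta^2}{16}\big(1-e^{-0.7}\big)\ge\frac{k\eta^2}{32}.$$
Removing the conditioning gives $\mathbb E\|\omega_k\|^2\ge k\eta^2/64=n/204800$. ∎

### B.2 Proof of Theorem 2

**Setting of the proof.** Since $F(\omega^*)=0$, subtracting $F_i(\omega^*)$ from both $F_i$ and $\alpha_{t,i}$ does not change the iterates. After a translation, we may thus assume that $\omega^*=0$ and $F_i(0)=0$ for all $i$. We may also assume that $\mathbb E\|\omega_0\|^2<\infty$. All second moments below are then finite, because (4) makes each $F_i$ Lipschitz.

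For random vectors $x,y$ and a random table of vectors $a=(a_1,\dots,a_n)$, define an inner product and two norms by
$$\langle x,y\rangle:=\mathbb E\sum_b\frac{(x^b)^\top y^b}{\eta_b},\qquad|x|^2:=\langle x,x\rangle,\qquad[a]^2:=\mathbb E\sum_b\frac{\eta_b\bar\ell_b}n\sum_i\frac{\|a_i^b\|^2}{\ell_i^b}.$$
Thus $h_t=[\alpha_t]$. Let $\bar a$ be the mean of the entries of $a$, and let $a_\xi$ be the vector with blocks $\eta_ba^b_{i_b}/(n\pi^b_{i_b})$. If $\xi$ is independent of $a$, then $\mathbb E[a_\xi\mid a]=\eta\bar a$, and the variance decomposition reads
$$[a]^2=|a_\xi|^2=|\eta\bar a|^2+|a_\xi-\eta\bar a|^2 .\tag{6}$$

We now express Assumption 1 in these norms. Write $\mathbf F(x)$ for the table $(F_1(x),\dots,F_n(x))$. Averaging the right inequality of (4) over $i$, with $\eta_b\bar\ell_b\le1/40$, gives the first inequality below. The second is Cauchy–Schwarz together with (6):
$$40\,[\mathbf F(x)-\mathbf F(y)]^2\ \le\ \langle\eta F(x)-\eta F(y),x-y\rangle\ \le\ [\mathbf F(x)-\mathbf F(y)]\;|x-y| .\tag{7}$$
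In particular, $\mathbf F$ is $\frac1{40}$-Lipschitz from $|\cdot|$ to $[\cdot]$.

Averaging the two ends of (4) over $i$ shows that $F$ is also strongly monotone with constants $\bar\gamma_b^2/\bar\ell_b\ge40\eta_b\bar\gamma_b^2$. By convex combination, it is strongly monotone with constants $\frac23\mu_b+\frac{40}3\eta_b\bar\gamma_b^2\ge2m/\eta_b$. Therefore
$$\langle\eta F(y),y\rangle\ge2m|y|^2 ,\tag{8}$$
and comparison with (7) gives $2m\le\frac1{40}$.

**Lemma 1.** *Let $u_t:=[\mathbf F(\omega_t)]$. Then*
$$|\omega_{t+1}|^2\le(1-m)|\omega_t|^2-20u_t^2+10h_t^2 .$$

*Proof.* Drop the index $t$, and write $x=\omega_t$, $y=\tilde\omega_t$ and $s=[\mathbf F(y)]$. By (2), $y=x-g$ and $\omega_{t+1}=x-g'$, where
$$g=\mathbf F(x)_\xi-(\alpha_\xi-\eta\bar\alpha),\qquad g'=\mathbf F(y)_{\xi'}-(\alpha_{\xi'}-\eta\bar\alpha).$$
The sample $\xi$ is independent of $(x,\alpha)$, and $\xi'$ is independent of $(y,\alpha)$. By (6) and the triangle inequality,
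$$|g|\le u+h,\qquad|g'|\le s+h .\tag{9}$$
By unbiasedness, $\langle g',y\rangle=\langle\eta F(y),y\rangle$. We bound this quantity once by (7), applied to $y$ and $0$, and once by (8). As $|x|^2\le2|y|^2+2|g|^2$ and $2m\le1$,
$$2\langle g',y\rangle\ge40s^2+2m|y|^2\ge40s^2+m|x|^2-|g|^2 .$$
Now expand the square, using $x=y+g$ and $-2\langle g',g\rangle\le|g|^2+|g'|^2$, and apply (9):
$$\begin{aligned}|x-g'|^2&=|x|^2-2\langle g',y\rangle-2\langle g',g\rangle+|g'|^2\\&\le(1-m)|x|^2-40s^2+2|g|^2+2|g'|^2\\&\le(1-m)|x|^2-36s^2+4u^2+8h^2 .\end{aligned}$$
It remains to replace $s$ by $u$. Since $\mathbf F$ is $\frac1{40}$-Lipschitz, $40(u-s)\le|g|\le u+h$, that is, $39u\le40s+h$. Cauchy–Schwarz gives $39^2u^2\le41(40s^2+h^2)$, and hence $24u^2\le36s^2+2h^2$. Substituting this proves the lemma. ∎

*Proof of Theorem 2.* Each entry of the memory is refreshed with probability $p$. So $h_0=u_0$, and $h_t$ obeys one of the two recursions below, next to which we define $W_t$:
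$$\begin{aligned}\text{(M):}\qquad h_{t+1}^2&=(1-p)h_t^2+p\,u_t^2,&\qquad W_t&:=h_t^2/p,\\\text{(S):}\qquad h_{t+1}^2&=(1-p)h_t^2+p\,u_{t+1}^2,&W_t&:=h_t^2/p-u_t^2 .\end{aligned}$$
In both cases,
$$W_{t+1}=W_t+u_t^2-h_t^2\qquad\text{and}\qquad0\le pW_t\le h_t^2 .$$
Set $V_t:=|\omega_t|^2+20W_t$. By Lemma 1,
$$V_{t+1}\le(1-m)|\omega_t|^2+20W_t-10h_t^2\le(1-m)|\omega_t|^2+\Big(1-\frac p2\Big)20W_t\le(1-\rho)V_t .$$
Finally, $h_0=u_0\le|\omega_0|/40$ gives $V_0\le(1+\frac1{80p})|\omega_0|^2$. Since $|\omega_t|^2\le V_t$, we obtain (5). ∎

### B.3 Proof of Corollary 1

The general bound follows from (5) by comparing $\|\cdot\|_\eta$ with the Euclidean norm. Under (1) and (P), each $F_i^b$ depends only on $\omega^b$, and Assumption 1 holds block by block. Nothing in §B.2 depends on the number of players, so (5) applies to each player alone. Multiplying these bounds by $\eta_b$ and adding them gives $\kappa=1$.

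Since $\rho_0\le\frac45\rho$, we have $1-\rho\le(1-\rho_0)(1-\rho/5)$. Hence $C(1-\rho)^t\le Ce^{-\rho t/5}(1-\rho_0)^t$, which is at most $(1-\rho_0)^t$ for $t\ge5\ln(C)/\rho$. ∎
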